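# No Lipschitz Map Extracts the Shared Information of a Multiset

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information distance of a multiset tells how alike its members are. One would also like an object that tells what they share: a centroid or a summary. We show that this conflicts with stability. Fix the cardinality of the multisets and let $n$ bound the lengths of the members. Call a map, computable or not, *stable* if it is Lipschitz in information distance up to an additive $o(n)$ term. Suppose a stable map retains a fixed fraction of every string appended to all members. Then its value at any multiset determines some entire member up to $o(n)$ bits. On an exchangeable memoryless source it determines the whole multiset up to $o(n)$ expected bits. A stable map into any metric space that is insensitive to independent noise in single members is constant, up to expected distance $o(n)$, on every memoryless source. Finally, a map that returns $x$ on copies of $x$, and has entropy at most $0.99n$ on independent uniform members, moves by $\Omega(n^{1/10})$ under some constant-size recoding of one member. The proofs transform a sample of a source into an independent sample, at negligible cost, by repeatedly exchanging the noise of single members.

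*Index Terms*— Information distance, multisets, Kolmogorov complexity, common information, centroids, clustering, Lipschitz maps

## I. Introduction

Kolmogorov complexity measures the information in one finite object, and information distance [1] measures the information by which two objects differ. Normalization and the use of real compressors turn this into a feature-free method of clustering and classification [13], [3]. Its extension to multisets [14], [21], [4] attaches one number to many objects.

A number is not all that one wants from a cluster. In Euclidean space a cluster has a mean, and in Hamming space it has a consensus string. Such a representative is about as large as one member, retains what the members agree on, and moves little when the members move little. Does information distance have such representatives?

There is reason to expect that it does. Strings are often pictured as sets of independent bits, or as subspaces, with cardinality or dimension in the role of complexity. In both pictures the intersection keeps the shared part, drops the individual parts, and is 1-Lipschitz in each argument. We show that strings admit no such operation, whatever the Lipschitz constant.

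### A. Related Work

The information distance of many objects was introduced in [14], with the summarization of documents as its purpose, and was developed in [21]. Cohen and Vitányi [4] normalized it and applied it to classification. Their K-Lists algorithm imitates K-means, but represents a cluster by the whole multiset instead of by a centroid. This paper asks whether that choice is forced.

Gács and Körner [6] showed that the mutual information of two objects need not be embodied in any object. In the other direction, Romashchenko [18] proved that every sufficiently dense cluster has a core that is simple given each member. Both results concern one configuration at a time. They do not decide whether a single map can return the core where there is one and vary moderately elsewhere. Levin [12] studied numerical functions of one string that are invariant under recoding. Hutter [10] and Hou [9] studied embeddings into information distance. We know of no earlier result on stable representatives.

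Several ideas below have precedents. A small shift of a smooth distribution costs only second-order information. This is exploited by Raz [17], and a similar mismatch of orders appears in [11]. Motion with a persistent hidden direction is the device of lifted Markov chains [5]. The resampling in Section V is related to the copying argument of Zhang and Yeung [22]. Lemma 6.1 is an entropy statement in the spirit of partition expanders [7].

### B. Results

Preliminaries are in Section II. The main construction is in Section III. Two independent samples of a memoryless source can be joined by exchanges of noise in single members, together with recodings of total expected cost $O(\varepsilon n+\varepsilon^{-8}\log n)$. This holds even when all members of a sample are equal, so that the sample contains no individual noise at all.

It follows that a stable map which discards individual noise is asymptotically constant on every memoryless source, Section IV.

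The main theorem is in Section V. A stable map that keeps a fixed fraction of the information shared by any $q$ members must keep all but $q-1$ members in full, up to $o(n)$ bits. This holds at every multiset, with no probabilistic assumption. On exchangeable memoryless sources all members are kept.

In Section VI we assume of a stable map only that it reproduces a multiset of equal members. Even then it cannot damp the noise of a member. Applications to centroids, medoids, means and cores are in Section VII, and conclusions are in Section VIII.

## II. Preliminaries

Strings are finite and binary, and logarithms are to base 2. We use the pairing $\langle x,u\rangle=1^{|x|}0xu$.

### A. Kolmogorov Complexity and Entropy

We write $K(x|y)$ for conditional prefix complexity [15]. Shannon entropy and mutual information are $H$ and $I$, and $h$ is the binary entropy function. All random variables have finite range. By the Kraft inequality, random strings $x,y$ satisfy

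$$H(x|y)\le \mathbb E\,K(x|y). \tag{2.1}$$

If $V$ takes values in $\{0,1\}^M$, its *deficiency* given $Z$ is $M-H(V|Z)$.

### B. Multiset

The cardinality $m$ is fixed, and the case of interest is $m\ge2$. A *list* is a tuple $X=(x_1,\dots,x_m)$ of strings. Its *size* is $\max_i|x_i|$. A map on multisets is a map on lists that is invariant under permutations. We work with lists and mention symmetry when it is needed.

For $J\subseteq\{1,\dots,m\}$, the list $X[J,u]$ results from replacing $x_i$ by $\langle x_i,u\rangle$ for every $i\in J$. We abbreviate $X[\{i\},u]$ to $X[i,u]$, and call $u$ a *register*.

A *memoryless source* is a distribution $p$ on $\Sigma=(\{0,1\}^b)^m$. A *sample of length $n$* consists of $n$ independent columns with distribution $p$. Its $i$th member is the concatenation of the $i$th entries. The source is *exchangeable* if $p$ is invariant under permutations of the $m$ entries. The *diagonal source* produces $(c,\dots,c)$ with $c$ uniform on $\{0,1\}^n$. Implicit constants may depend on $m$, $b$ and the reference machine.

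### C. Information Distance

Put
$$d(x,y)=\max\{K(x|y),K(y|x)\},\qquad D(X,Y)=\sum_i d(x_i,y_i).$$
The distance $d$ satisfies the metric (in)equalities up to an additive constant, and a ball of radius $r$ contains at most $2^r$ strings. For the information distance of a multiset we use the expression $E_{\max}(X)=\max_iK(X|x_i)$ from [14].

### D. Stability

**Definition 2.1.** Let $F$ map lists to strings, or to a metric space whose metric we also denote by $d$. It is *stable* if there are a constant $L$ and a function $\Delta(n)=o(n)$ such that

$$d(F(X),F(Y))\le L\,D(X,Y)+\Delta(n) \tag{2.2}$$

for all lists $X,Y$ of size at most $n$.

The term $\Delta$ accommodates the usual logarithmic errors. Unless stated otherwise we take $L\ge1$.

**Remark 2.2.** Every upper bound on $D$ in Section III and in the proof of Theorem 5.2 comes from an explicit program. These programs do arithmetic, decode enumerative codes, and search finite sets for objects with decidable properties. Hence there is a computable function $\tau$ such that the bounds also hold for $D^\tau$, the variant of $D$ that admits only programs halting within $\tau(n)$ steps. Given $n$, this variant is computable, and $D\le D^\tau$. ◇

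## III. Moving a Multiset by Exchanging Noise

We first show that a small deficiency can be removed by a short program that does not know the distribution.

**Lemma 3.1.** *Any two distributions $P,Q$ on $\{0,1\}^M$, $M\ge1$, have a coupling $(V,V')$ with*
$$\mathbb E\,d(V,V')\le (M-H(P))+(M-H(Q))+O(\log(M+1)).$$

*Proof.* Let $N=2^M$. For $0\le r\le M$ there is a list $\Pi_r$ of $3\cdot2^r$ permutations of $\{0,1\}^M$ with the following property. Whenever $|A|\ge N/2$ and $|B|\ge N2^{-r}$, some $\pi\in\Pi_r$ sends an element of $B$ into $A$. Indeed, a random permutation fails for a given pair with probability at most $2^{-|B|}$. A random list therefore fails with probability at most $2^{-3N}$, and there are at most $2^{2N}$ pairs. Take the first suitable list.

For $\pi\in\Pi_r$, join $v$ to $\pi(v)$ by an edge of weight $r+C\log(M+1)$. The case $r=M$ shows that every vertex has more than $N/2$ neighbors, so the graph is connected. Let $\rho$ be its path metric. For a large constant $C$, listing the edges of a shortest path gives $d\le\rho+O(1)$.

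Let $g$ be 1-Lipschitz for $\rho$, with median $g_0$ under the uniform distribution. Let $r(v)$ be the least $r$ such that some $\pi\in\Pi_r$ sends $v$ into $\{g\le g_0\}$. At most $2^{M-r+1}$ strings have $r(v)=r$. Hence
$$H(P)\le\log(M+1)+M+1-\mathbb E_P\,r(v).$$
Since $g(v)\le g_0+r(v)+C\log(M+1)$, we obtain
$$\mathbb E_P\,g\le g_0+M-H(P)+O(\log(M+1)).$$
The same argument applies to $-g$ and $Q$. By Kantorovich–Rubinstein duality [20], the least value of $\mathbb E\,\rho(V,V')$ over couplings equals the supremum of $\mathbb E_Pg-\mathbb E_Qg$ over such $g$. ∎

**Definition 3.2.** A *chain* from a random list $X$ to a random list $X'$ is a sequence $X=X_0,X_1,\dots,X_T=X'$ of random lists, defined on an extension of the probability space of $(X,X')$. Some of its steps are designated as *exchanges*. These must have the form
$$X_{t-1}=Z[i,V],\qquad X_t=Z[i,V'],$$
where each of $V,V'$ is uniform on $\{0,1\}^M$ and independent of the random list $Z$. Here $i$ and $M$ are not random. The *cost* of the chain is the sum of $\mathbb E\,D(X_{t-1},X_t)$ over all other steps. Its *size* is the largest size of a list in it.

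The pair $(V,V')$ need not be independent of $Z$, and both registers may depend on the earlier lists. This freedom is essential.

Suppose that $V$ and $V'$ instead have deficiencies $\alpha$ and $\alpha'$ given $Z$. Apply Lemma 3.1 conditionally on $Z$ to couple each of them with a uniform register. This gives a three-step chain from $Z[i,V]$ to $Z[i,V']$ of cost
$$\alpha+\alpha'+O(\log(M+1)). \tag{3.1}$$
We call it an *approximate exchange*.

**Lemma 3.3.** *Let $(A,B,G)$ be a random triple, where $B$ is one bit of the $i$th entry of a column, $A$ is the rest of the column, and $G\in\{0,1\}$. Assume that $B$ is uniform given $A$ and $G=1$. Take $n$ independent copies of the triple. Let $X$ have the columns $(A,B)$ and let $X'$ have the columns $(A,B\oplus G)$.*

*For every power of two $\ell$ with $2\le\ell\le n$, there is a chain from $X$ to $X'$ of size $O(n)$, with $O(\ell^3)$ steps and cost*
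$$O\!\left(\frac{n\log\ell}{\ell}+\ell^3\log n\right).$$

*Proof.* We place each bit on a circle. A bit that must change travels halfway around, while the other bits step back and forth. At any moment member $i$ holds only the current positions and directions.

Put $\sigma=\ell^2$. For each column draw, uniformly and independently of everything else,
$$R\in\{0,\dots,\sigma-1\},\qquad Q\in\{0,\dots,\ell-1\},\qquad S\in\{-1,1\}.$$
Define positions modulo $2\sigma$, and directions, by $W_0=\sigma B+R+Q$, $S_0=S$, and
$$W_{t+1}=W_t+S_t,\qquad S_{t+1}=\begin{cases}S_t&\text{if }G=1,\\-S_t&\text{if }G=0.\end{cases}$$
Write $R+Q=\sigma C+R^*$ with $0\le R^*<\sigma$. The remainder $R^*$ is uniform, and the carry $C$ equals 1 with probability at most $1/\ell$. Since $\sigma$ is even,
$$W_0=\sigma(B\oplus C)+R^*,\qquad W_\sigma=\sigma(B\oplus G\oplus C)+R^*,\qquad S_\sigma=S. \tag{3.2}$$

**Claim 3.4.** *For all $s$ and $t$ we have $1-H(S_s|A,W_t)=O((\log\ell)/(\sigma\ell))$.*

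*Proof.* Further conditioning can only increase the deficiency. Given $A$ and $G=1$, the position $W_0$ is uniform and independent of $S$. So is $W_t$, and the deficiency of $S_s=S$ is zero.

Given $A$, $B$ and $G=0$, we have $S_s=(-1)^sS$. The position $W_t$ is then a function of $R+Q$ for even $t$, and of $R+Q+S$ for odd $t$. It therefore suffices to bound $I(S;R+Q+S)$.

Let $w$ be the distribution of $R+Q$ on the integers. The inequality $h(x)\ge4x(1-x)$ gives
$$I(S;R+Q+S)\le\sum_z\frac{(w(z+1)-w(z-1))^2}{2(w(z+1)+w(z-1))},$$
where terms with denominator zero are omitted. The function $\sigma\ell w$ rises in unit steps from $0$ to $\ell$, stays constant, and falls in unit steps to $0$. Each of the two slopes contributes at most
$$\frac{2}{\sigma\ell}\sum_{j=1}^{\ell+1}\frac1{\min\{j,\ell\}}.$$
This proves the claim. ∎

Form $\ell$ batches of $k=\lfloor n/\ell\rfloor$ columns. The fewer than $\ell$ remaining columns are changed directly, at cost $O(\ell+\log n)$. Append to member $i$ an independent uniform register of length $M=k(\log\sigma+1)$, at cost $M+O(\log n)$. Now treat the batches in turn as follows, with boldface denoting vectors over the current batch.

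1. Exchange the register for $(\mathbf R^*,\mathbf S)$. This is uniform and independent of all the triples $(A,B,G)$.
2. Replace $\mathbf B$ and $\mathbf R^*$ by $\mathbf W_0$, leaving $\mathbf S_0$ as the register. By (3.2), a description of the carries suffices in both directions. Enumerative coding gives cost at most $kh(1/\ell)+O(\log n)$.
3. For $t=0,\dots,\sigma-1$ do two things. First recode $(\mathbf W_t,\mathbf S_t)$ as $(\mathbf W_{t+1},\mathbf S_t)$, at cost $O(\log n)$. Then make an approximate exchange of $\mathbf S_t$ for $\mathbf S_{t+1}$. The columns are independent, so by Claim 3.4 and (3.1) this costs $O(k(\log\ell)/(\sigma\ell)+\log n)$.
4. Use the carries again to replace $\mathbf W_\sigma$ by $\mathbf B\oplus\mathbf G$, with register $(\mathbf R^*,\mathbf S)$. This register is uniform and independent of the rest of the list, as the next batch requires.

Finally remove the register, at cost $M+O(\log n)$.

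Each batch takes $O(\ell^2)$ steps and costs $O(k(\log\ell)/\ell+\ell^2\log n)$. There are $\ell$ batches, and $M=O(n(\log\ell)/\ell)$. The stated bounds follow. ∎

**Theorem 3.5.** *Let $X,X'$ be independent samples of length $n\ge2$ from a memoryless source, and let $0<\varepsilon\le1/2$. There is a chain from $X$ to $X'$ of size $O(n)$, with $O(\varepsilon^{-8})$ steps and cost $O(\varepsilon n+\varepsilon^{-8}\log n)$.*

*Proof.* If $n<\varepsilon^{-8}$, a single step suffices. Otherwise put $\lambda=\varepsilon^{9/8}$ and $\tilde p=(1-\lambda)p+\lambda u$, where $u$ is uniform on $\Sigma$.

Start from a sample of $\tilde p$. In one *round*, independently mark each column $z$ with probability $\lambda u(z)/\tilde p(z)$, and replace the marked columns by fresh uniform ones. A column is uniform given that it is marked, so a round preserves $\tilde p$.

Carry out the replacement one bit position at a time. For each position, let $G=1$ when the column is marked and a fresh fair coin shows heads. The hypothesis of Lemma 3.3 holds each time. Thus a round consists of $bm$ applications of that lemma.

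A round takes $z$ to $z'$ with probability at least $\lambda|\Sigma|^{-2}\ge\lambda|\Sigma|^{-2}\tilde p(z')$. After $r$ rounds, the joint distribution of the first and last values of a column is therefore within total variation $(1-\lambda|\Sigma|^{-2})^r$ of $\tilde p\times\tilde p$. Choose $r=O(\lambda^{-1}\log(1/\lambda))$ so that this is at most $\lambda$.

The distance to $p\times p$ is then at most $3\lambda$. We can thus couple the first and last lists with $(X,X')$ so that each column is mismatched with probability at most $3\lambda$. Correcting the mismatches at both ends costs $O(n\lambda\log(1/\lambda)+\log n)$.

Let $\ell$ be the power of two in $[\lambda^{-2},2\lambda^{-2})$, so that $\ell\le n$. The chain has $T=O(r\ell^3)=O(\varepsilon^{-8})$ steps. Its cost is $O(n\lambda\log^2(1/\lambda)+\varepsilon^{-8}\log n)$, and $\lambda\log^2(1/\lambda)=O(\varepsilon)$. ∎

## IV. Maps That Discard Noise

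**Definition 4.1.** A map $F$ *discards noise* if there is a function $\nu(n)=o(n)$ such that
$$\mathbb E\,d(F(X[i,U]),F(X[i,U']))\le\nu(n)$$
for every $i$, every list $X$ of size at most $n$, and independent uniform strings $U,U'$ of any common length $M\le n$.

**Theorem 4.2.** *Let $F$ be a stable map into a metric space, or into the strings, that discards noise. For independent samples $X,X'$ of length $n$ from any memoryless source,*
$$\mathbb E\,d(F(X),F(X'))=o(n).$$
*If $F$ is string-valued, then $H(F(X))=o(n)$.*

*Proof.* Follow the chain of Theorem 3.5, with $\Delta$ and $\nu$ evaluated at its size. At an exchange, compare both registers with a third, independent one. This shows that $F$ moves by at most $2\nu+O(1)$ in expectation. At the other steps use (2.2). Summing gives
$$\mathbb E\,d(F(X),F(X'))=O\big(L\varepsilon n+\varepsilon^{-8}(L\log n+\Delta+\nu)\big). \tag{4.1}$$
Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. The last assertion follows from (2.1) and the independence of $X$ and $X'$. ∎

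**Remark 4.3.** The real numbers $K(X)$ and $E_{\max}(X)$ are stable and discard noise. They record amounts of information. The theorem says that, on a memoryless source, a string-valued map with these two properties cannot record content at a positive rate, not even content that all members share. ◇

## V. Maps That Keep Shared Information

We now drop the requirement that noise be discarded, and make no assumption on the origin of the multiset.

**Definition 5.1.** Let $J\subseteq\{1,\dots,m\}$ be nonempty. A string-valued map $F$ *keeps what $J$ shares* if there is an $\eta>0$ such that
$$K(c\,|\,F(X[J,c]))\le(1-\eta)|c|+o(n) \tag{5.1}$$
uniformly over lists $X$ of size at most $n$ and strings $c$ with $|c|\le n$. For $J=\{1,\dots,m\}$ we say that $F$ *keeps shared information*.

**Theorem 5.2.** *If $F$ is stable and keeps what $J$ shares, then*
$$\min_{i\in J}K(x_i\,|\,F(X))=o(n)$$
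*uniformly over all lists $X$ of size at most $n$.*

*Proof.* We may take $L$ integral and $\eta$ rational. Let $\delta=o(n)$ be an integer that bounds both $\Delta(4n)$ and the error term in (5.1).

A *candidate* is a map from lists of size at most $4n$ to strings that satisfies (2.2) and (5.1) with error term $\delta$, and with $D^\tau$ in place of $D$. The restriction of $F$ is a candidate. Each candidate is a finite table subject to finitely many computable upper bounds on complexities. So the candidates can be enumerated given $n$ and $\delta$.

A *key* for a string $y$ is a pair $\gamma=(F_\gamma,X_\gamma)$ consisting of a candidate and a list of size at most $n$, with $F_\gamma(X_\gamma)=y$. Two keys are *apart* if their lists differ at every position in $J$.

**Claim 5.3.** *Fix $0<\theta<1$ and put $j=\lceil\theta n\rceil$. For all large $n$, no string has $2^j$ keys that are pairwise apart.*

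The claim implies the theorem. Given $y=F(X)$, enumerate its keys, and retain each key that is apart from all those retained earlier. Fewer than $2^j$ keys are retained. Since $(F,X)$ is enumerated, some retained list agrees with $X$ at a position $i\in J$. The index of that key gives $K(x_i|y)\le j+O(\log n)$, and $\theta$ was arbitrary.

*Proof of Claim 5.3.* Suppose that $\Gamma$ is such a family of keys for $y$. We show that an exchange of noise can be absorbed by a change of key.

Apply Theorem 3.5 to the diagonal source with members indexed by $J$, at length $k=\lfloor\kappa n\rfloor$. The small constant $\kappa>0$ is chosen below. We obtain a chain
$$\Theta=(\xi_0,\dots,\xi_T),\qquad \xi_0=(c,\dots,c),\qquad \xi_T=(c',\dots,c'),$$
where $c,c'$ are independent and uniform on $\{0,1\}^k$. Fix $\varepsilon$ so that $L$ times the cost is at most $\eta k/2+o(n)$. The number $T$ is then bounded independently of $n$. All $o(n)$ terms below are uniform in $y$ and $\Gamma$.

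For a list $\xi$ indexed by $J$, let $X_\gamma[\xi]$ result from pairing each member of $X_\gamma$ in $J$ with the corresponding member of $\xi$. Put
$$Y_\gamma(\xi)=F_\gamma(X_\gamma[\xi]).$$
If $\xi$ has size $O(k)$, then $Y_\gamma(\xi)$ is within distance $O(Lk)+o(n)$ of $y$. Choose $\kappa$ so small that, for lists $\xi$ no larger than those of the chain, the following hold:

- $X_\gamma[\xi]$ has size at most $4n$;
- registers have length at most $j/2$;
- the pairs $(\xi,Y_\gamma(\xi))$ take at most $2^{j/3}$ values in all.

We construct random keys $\gamma_t$, each uniform on $\Gamma$ and jointly distributed with $\Theta$, such that
$$I(\gamma_t;\Theta)=o(n),\qquad H(c\,|\,Y_{\gamma_t}(\xi_t))\le(1-\eta)k+L\,\mathrm{cost}_t+o(n). \tag{5.2}$$
Here $\mathrm{cost}_t$ is the cost of the first $t$ steps, measured with $D^\tau$ as in Remark 2.2.

*Base case.* Take $\gamma_0$ independent of $\Theta$, and use (5.1) and (2.1).

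*Induction, ordinary step.* Keep the key. By (2.1) and (2.2), the conditional entropy in (5.2) increases by at most $L$ times the cost of the step, plus $o(n)$.

*Induction, exchange.* Let the step lead from $Z[i,V]$ to $Z[i,V']$, with registers of length $M$. Write $\gamma=\gamma_{t-1}$. The variables $Z,V,V'$ are functions of $\Theta$.

The deficiency of $V$ given $(\gamma,Z)$ is at most $I(\gamma;\Theta)=o(n)$. By Lemma 3.1 there is a uniform $U$, independent of $(\gamma,Z)$, with $\mathbb E\,d(U,V)=o(n)$. Put $Y=Y_\gamma(Z[i,U])$. We first show that $Y$ hides the register:
$$H(U|Y,Z)\ge M-o(n). \tag{5.3}$$

We use an extractor [19, Theorem 6.14]. This is a map $\mathrm{Ext}(x,w)\in\{0,1\}^M$, defined for $|x|\le n$ and seeds $w$ of length $O(\log n)$, with the following property. If all values of a random $x$ have probability at most $2^{-M}$, and $w$ is uniform and independent, then the output is within total variation $1/n$ of uniform. Such a map can be found by exhaustive search.

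Let $x$ be the $i$th member of $X_\gamma$. Since the keys are apart, $x$ is uniform on $2^j$ strings. The triple $(Y,Z,U)$ takes at most $2^{j/3}$ values. Except with probability $2^{-j/6}$, its value has probability at least $2^{-j/2}$. Given such a value, all probabilities of $x$ are at most $2^{-j/2}\le2^{-M}$. Hence
$$U^*=U\oplus\mathrm{Ext}(x,w)\quad\text{satisfies}\quad H(U^*|Y,Z,U)\ge M-o(n).$$

Put $Y^*=Y_\gamma(Z[i,U^*])$. Member $i$ of the input contains $x$, so passing between $U$ and $U^*$ is a recoding of cost $O(\log n)$. Therefore $H(Y^*|Y)=o(n)$. Moreover, $(\gamma,Z,U^*)$ has the same distribution as $(\gamma,Z,U)$. It follows that
$$H(U|Y,Z)=H(U^*|Y^*,Z)\ge H(U^*|Y,Z)-o(n)\ge M-o(n),$$
which is (5.3).

Next, $I(\gamma;\Theta,U)\le I(\gamma;\Theta)+H(U|V)=o(n)$. Since $Y$ is a function of $(\gamma,Z,U)$, this and (5.3) give
$$I(Y;\Theta|Z)\le I(Y;U|Z)+I(\gamma;\Theta|Z,U)=o(n). \tag{5.4}$$

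By (5.3) and (5.4), both $U$ and $V'$ have deficiency $o(n)$ given $(Y,Z)$. Apply Lemma 3.1 conditionally on $(Y,Z)$. We obtain $U'$ such that $\mathbb E\,d(U',V')=o(n)$ and $(Y,Z,U')$ is distributed as $(Y,Z,U)$.

Now draw $\gamma'$ given $(Y,Z,U')$, conditionally independently of everything else, so that $(\gamma',Y,Z,U')$ is distributed as $(\gamma,Y,Z,U)$. Then $\gamma'$ is uniform and $Y=Y_{\gamma'}(Z[i,U'])$. Furthermore,
$$\begin{aligned}
I(\gamma';\Theta)&\le I(\gamma';Z,U')+I(Y;\Theta|Z,U')\\
&\le I(\gamma;Z)+I(Y;\Theta|Z)+H(U'|V')=o(n).
\end{aligned}$$

By stability, $Y$ is within expected distance $o(n)$ of both $Y_\gamma(Z[i,V])$ and $Y_{\gamma'}(Z[i,V'])$. Thus (5.2) holds with $\gamma_t=\gamma'$. This completes the induction.

At $t=T$, the conditional entropy in (5.2) is at most $(1-\eta/2)k+o(n)$. But $Y_{\gamma_T}(\xi_T)$ is a function of $(\gamma_T,c')$, so that entropy is at least
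$$H(c|\gamma_T,c')\ge k-I(\gamma_T;\Theta)=k-o(n).$$
This is a contradiction for large $n$, and proves the claim and the theorem. ∎

**Corollary 5.4.** *Let $F$ be a stable map on multisets that keeps what some set of $q$ members shares.*

1. *In every multiset $X$ of size at most $n$, all but at most $q-1$ members satisfy $K(x_i|F(X))=o(n)$, uniformly in $X$.*
2. *For a sample $X$ of length $n$ from an exchangeable memoryless source, $\mathbb E\,K(X|F(X))=o(n)$.*

*Proof.* By symmetry, Theorem 5.2 applies to every set of $q$ positions. This gives the first assertion.

By the first assertion and exchangeability, each quantity $\phi_i=K(x_i|F(X))$ is $o(n)$ on an event of probability at least $1/m$. By the blowing-up lemma [16], the Hamming neighborhood of radius $n^{2/3}$ of such an event, in a product of $n$ columns, has probability $1-o(1)$.

Changing $n^{2/3}$ columns moves $x_i$ and $F(X)$ by $o(n)$, and hence changes $\phi_i$ by $o(n)$. Since $\phi_i=O(n)$ always, $\mathbb E\,\phi_i=o(n)$. Now sum over $i$. ∎

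**Remark 5.5.** For maps on lists, the minimum in Theorem 5.2 cannot be replaced by a maximum. The map that returns the first $m-q+1$ members is stable, keeps what any $q$ members share, and can lose the other $q-1$. ◇

## VI. Maps That Reproduce Equal Members

Definitions 4.1 and 5.1 impose conditions at all lists. We now ask only that a stable map behave correctly on copies of one string. Together with symmetry and stability, this resembles the requirements of topological social choice [2]. The link to Section IV is a counting lemma.

**Lemma 6.1.** *From $M\ge1$ one can compute a bounded number of permutations $\pi_j$ of $\{0,1\}^M$ with the following property. Let $U$ be uniform and let $f$ be any function. Put $e=H(f(U))$ and $\delta=1+\max_jH(f(\pi_jU)|f(U))$. Then*
$$\min\{e,M-e\}\le C\delta$$
*for an absolute constant $C$.*

*Proof.* Let $N=2^M$. Begin with a bounded number of permutations such that $\sum_j|\pi_j(A)\setminus A|\ge|A|$ whenever $|A|\le N/2$. These exist because bounded-degree expanders exist [8]. We shall add 16 more permutations.

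Put $\iota(u)=\log(N/|f^{-1}(f(u))|)$. Define $\iota_j$ in the same way from the function $u\mapsto(f(u),f(\pi_ju))$. Then $\iota_j(u)$ is at least both $\iota(u)$ and $\iota(\pi_ju)$, and its mean is at most $e+\delta$. Hence $\mathbb E|\iota(\pi_jU)-\iota(U)|\le2\delta$.

Integrate the expansion inequality over the level sets of $\iota$ on both sides of a median. This gives $\mathbb E|\iota-e|=O(\delta)$, and therefore also $\mathbb E|\iota_j-e|=O(\delta)$.

Suppose $\min\{e,M-e\}>C\delta$ with $C$ large. By Markov's inequality, for each $j$ at least half of all $u$ satisfy $\iota(\pi_ju)\ge e/2$ and $\iota_j(u)<M$. These elements fill fibers of $(f,f\circ\pi_j)$ of cardinality at least two. At least $N/4$ of them are therefore not first in their fiber. Call those elements *good*.

The partition into fibers of $f$ can be described in $Ne+O(N)$ bits, by giving the cardinalities and a multinomial index. Given this partition, describe $\pi_j$ as follows. Specify the refinement by $f\circ\pi_j$ in $N\delta+O(N)$ bits, and mark the good elements. Then list the values $\pi_j(u)$ in order.

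A value takes $M$ bits in general. For good $u$, the fiber of $f$ containing $\pi_j(u)$ is already known, so $M-e/2+1$ bits suffice. The 16 added permutations thus have a joint description of length
$$Ne+16(NM-Ne/8)+O(N\delta)=16NM-Ne+O(N\delta).$$

By counting, we can choose them in advance so that this fixed decoding method needs at least $16\log N!-1\ge16NM-O(N)$ bits. Then $e=O(\delta)$, a contradiction for large $C$. There are finitely many partitions, so suitable permutations can be found by exhaustive search. ∎

**Theorem 6.2.** *For each $m$ there is a constant $a$ with the following property. Let $L\ge1$, $\Delta\ge L+\log n$ and $n\ge aL^9\Delta$. Let a string-valued $F$ satisfy*
$$d(F(X),F(Y))\le L\,D(X,Y)+\Delta$$
*on lists of size at most $an$. Suppose that $K(x|F(x,\dots,x))\le n/2$ for all $x\in\{0,1\}^n$. Then there is an $i$ such that*
$$H(F(X[i,U]))\ge n-a\Delta$$
*for every list $X$ of size at most $n$, where $U$ is uniform on $\{0,1\}^n$. For a map on multisets this holds for every $i$.*

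*Proof.* Let $n'=O(n)$, $n'\ge n$, bound the size of the chains in Theorem 3.5 for the diagonal source. Fix $i$. For $X$ of size at most $n'$ and $M\le n'$, put
$$g(X,M)=H(F(X[i,U_M])),$$
where $U_M$ is uniform on $\{0,1\}^M$.

Applying a permutation $\pi_j$ to the register costs $O(1)$. By (2.1) and Lemma 6.1, there is a constant $C_1$ such that every pair $(X,M)$ is either *low*, meaning $g\le C_1\Delta$, or *high*, meaning $g\ge M-C_1\Delta$.

Enlarge $C_1$ so that appending or deleting a last bit, in a member or in the register, changes $g$ by at most $C_1\Delta$. These operations connect all pairs with $M>3C_1\Delta$, and among such pairs they cannot lead from low to high. If all these pairs are high, the theorem holds for this $i$. Otherwise $g\le3C_1\Delta$ throughout.

Assume the latter for every $i$. Fix $(X,M)$ and put $f(u)=F(X[i,u])$. The deficiency of $U_M$ given $f(U_M)$ is $g(X,M)$. By Lemma 3.1 there is a uniform $U'$, independent of $f(U_M)$, with $\mathbb E\,d(U_M,U')=O(\Delta)$. Thus two independent values of $f$ are at expected distance $O(L\Delta)$.

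Estimate (4.1) now applies with $\nu=O(L\Delta)$. Take the diagonal source, and let $\varepsilon$ be a small constant divided by $L$. For large $a$ we get
$$\mathbb E\,d(F(X),F(X'))\le n/4+O(L^9\Delta)<n/2.$$
But by (2.1) the left side is at least $H(F(X))$, which is at least $n/2$ by the hypothesis on equal members. This is a contradiction. ∎

## VII. Applications

### A. Centroids

Define the *radius* of a representative to be $\max_id(x_i,F(X))$.

**Corollary 7.1.** *On an exchangeable memoryless source, every stable map on multisets that keeps shared information has expected radius at least $\mathbb E\,E_{\max}(X)-o(n)$. The map that returns the multiset itself attains this bound.*

*Proof.* Use $K(X|x_i)\le K(F(X)|x_i)+K(X|F(X))+O(1)$ and Corollary 5.4. The sorted list of members is stable, keeps shared information, and has radius $E_{\max}(X)+O(1)$. ∎

On such sources, the multiset information distance is therefore the least radius that these maps can achieve. The representative used by K-Lists [4] is optimal among them.

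For example, let the members be independent noisy copies of a hidden uniform string, with each bit flipped with probability $\beta$. The hidden string has expected radius at most $h(\beta)n+o(n)$. A stable representative that keeps shared information has expected radius at least $(m-1)h(\beta)n-o(n)$.

### B. Medoids and Means

A map that selects one member of each multiset keeps shared information. For independent uniform members its value does not determine the other members. By Corollary 5.4, no rule for selecting a medoid is stable when $m\ge2$.

The Euclidean mean satisfies the analogue of (2.2) with $L=1/m$. For strings, no map with $F(x,\dots,x)=x$ satisfies (2.2) with any $L<1$ and $\Delta(n)=o(n)$. Such a map would have $H(F(X[i,U]))\le Ln+o(n)$ by (2.1), contrary to Theorem 6.2 applied with Lipschitz constant 1.

### C. Cores

A map that extracts cores should return $x$ on copies of $x$, and little on independent strings. Such a map is polynomially sensitive to the encoding of its input.

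**Corollary 7.2.** *Let $n$ be large and let $F$ map multisets to strings. Suppose that $K(x|F(x,\dots,x))\le n/2$ for all $x\in\{0,1\}^n$, and that $H(F(U_1,\dots,U_m))\le0.99n$ for independent uniform $n$-bit members. Then there is a multiset of size $O(n)$ in which replacing one member by a string at distance $O(1)$ moves the value of $F$ by $\Omega(n^{1/10})$.*

*Proof.* Any two strings $x,y$ are joined by $O(d(x,y)+1)$ steps of bounded distance, through strings of length $O(|x|+|y|+1)$. Indeed, let $w$ encode a pair of shortest programs between them. Append $w$ to $x$ bit by bit as a register, pass from $\langle x,w\rangle$ to $\langle y,w\rangle$, and delete $w$ bit by bit.

Suppose every such step, on multisets of size $O(n)$, moves $F$ by at most $s$. Then the Lipschitz hypothesis of Theorem 6.2 holds with $L=O(s+1)$ and $\Delta=O(s+\log n)$. If $s$ is below a sufficiently small multiple of $n^{1/10}$, that theorem applies.

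Use it with empty first member and with the other members fixed to the values of $U_2,\dots,U_m$. This gives
$$H(F(U_1,\dots,U_m)\,|\,U_2,\dots,U_m)\ge n-O(\Delta)>0.99n,$$
a contradiction. ∎

In particular, no such map is independent of the encoding up to a logarithmic, or even a polylogarithmic, term.

## VIII. Conclusions and Discussion

The amount of information that a multiset shares can be measured stably, but the shared information cannot be stably separated from the individual information. A stable map that keeps the former keeps at least one entire member. On exchangeable memoryless sources, a symmetric one keeps every member. The reason is Theorem 3.5: shared content can be replaced through many small moves, each of which looks like a change of noise in one member.

These results concern the ideal information distance and fixed cardinality. They do not exclude representatives that are stable for a particular weak compressor. Two questions remain. For a stable map on multisets that keeps shared information, we do not know whether all members must be kept at every multiset. We also do not know the right exponent in Corollary 7.2, or whether the sensitivity must be linear in $n$.

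## References

[1] C.H. Bennett, P. Gács, M. Li, P.M.B. Vitányi, W. Zurek, Information distance, *IEEE Trans. Inform. Theory*, 44:4(1998), 1407–1423.

[2] G. Chichilnisky, Social choice and the topology of spaces of preferences, *Advances in Math.*, 37(1980), 165–176.

[3] R.L. Cilibrasi, P.M.B. Vitányi, Clustering by compression, *IEEE Trans. Inform. Theory*, 51:4(2005), 1523–1545.

[4] A.R. Cohen, P.M.B. Vitányi, Normalized compression distance of multisets with applications, arXiv:1212.5711, 2012.

[5] P. Diaconis, S. Holmes, R.M. Neal, Analysis of a nonreversible Markov chain sampler, *Ann. Appl. Probab.*, 10:3(2000), 726–752.

[6] P. Gács, J. Körner, Common information is far less than mutual information, *Problems of Control and Information Theory*, 2:2(1973), 149–162.

[7] D. Gavinsky, P. Pudlák, Partition expanders, Proc. 31st Symp. Theoretical Aspects of Computer Science, 2014.

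[8] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.*, 43(2006), 439–561.

[9] F. Hou, Complete bipartite embeddings, lattice non-embeddability, and non-Euclidean powers of information distance, arXiv:2609.38919, 2026.

[10] M. Hutter, Properties of algorithmic information distance, arXiv:2507.21988, 2025.

[11] T. Kaced, A. Romashchenko, Conditional information inequalities for entropic and almost entropic points, *IEEE Trans. Inform. Theory*, 59:11(2013), 7149–7167.

[12] L.A. Levin, Some theorems on the algorithmic approach to probability theory and information theory, Dissertation, 1971; arXiv:1009.5894.

[13] M. Li, X. Chen, X. Li, B. Ma, P.M.B. Vitányi, The similarity metric, *IEEE Trans. Inform. Theory*, 50:12(2004), 3250–3264.

[14] M. Li, C. Long, B. Ma, X. Zhu, Information shared by many objects, Proc. 17th ACM Conf. Information and Knowledge Management, 2008, 1213–1220.

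[15] M. Li, P.M.B. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, Springer, third edition, 2008.

[16] K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory*, 32:3(1986), 445–446.

[17] R. Raz, A counterexample to strong parallel repetition, *SIAM J. Comput.*, 40:3(2011), 771–777.

[18] A. Romashchenko, Clustering with respect to the information distance, arXiv:2110.01346, 2022.

[19] S.P. Vadhan, Pseudorandomness, *Foundations and Trends in Theoretical Computer Science*, 7(2012), 1–336.

[20] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[21] P.M.B. Vitányi, Information distance in multiples, *IEEE Trans. Inform. Theory*, 57:4(2011), 2451–2456.

[22] Z. Zhang, R.W. Yeung, On characterization of entropy function via information inequalities, *IEEE Trans. Inform. Theory*, 44:4(1998), 1440–1452.
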